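# HOW FAST CAN A CONSTRAINED INVOLUTIVE SAMPLER MIX?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained involutive MCMC trains a neural proposal under a Fisher divergence bound $\epsilon$ and an acceptance bound $\delta$, and its convergence guarantee improves as both are tightened. We determine how fast any involutive sampler can be when its auxiliary noise is Gaussian and the proposed state is an $L$-Lipschitz function of that noise. The dependence on the current state is unrestricted. The targets are finite mixtures of unit-covariance Gaussians with fixed weights, in any dimension.

Without constraints and for $L\ge1$, the best spectral gap is $\exp(-D^2/(8(L+1)^2))$ up to a factor polynomial in $L+D$. Here $D$ is the length of the *second*-longest edge of a minimum spanning tree of the means. An involution can thus remove one barrier of any width, but not a second one.

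We then impose the constraints at every state, for a fixed arrangement of at least three modes dilated by a large factor $\Delta$. Let $\beta=\min\{1-\delta,\epsilon/\Delta^2\}$. The least $L$ that allows a gap $\gamma\le1/8$ has order $\Delta\sqrt{\log(1/\gamma)}/\log(1+\beta/\gamma)$, provided $\beta,\gamma\ge e^{-c\Delta^2}$. In particular, a constant Fisher bound raises the Lipschitz constant needed for a constant gap from order $\Delta$ to order $\Delta^3$.

## 1 INTRODUCTION

Involutive Markov chain Monte Carlo (MCMC) proposes a move by applying a self-inverse map to the current state and a noise vector (Neklyudov et al., 2020). When that map is a neural network, the chain can jump between distant modes (Spanbauer et al., 2020). Anonymous (2026) trains such a network under coverage, Fisher divergence and acceptance constraints. The resulting method, CI-MCMC, is shown to be uniformly ergodic when the constraints are tight enough and hold at every state.

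That guarantee leaves open what a given network can achieve. The CI-MCMC architecture bounds its noise scales and clips its spline slopes, which limits how strongly the proposal responds to the noise. Lipschitz images of a Gaussian are known to fit separated modes poorly (Salmona et al., 2022). This does not settle the question, because a proposal need not fit the target. It may aim at a different mode from every state, and a long jump requires no sensitivity to the noise.

We answer the question for Gaussian noise and mixtures of unit-covariance Gaussians. The obstruction is reversibility. An accepted move from $x$ must land at a state that aims back at $x$. The unordered pair formed by the current mode and the mode aimed at is therefore almost conserved. Two modes fit into one pair, but three do not.

We turn this observation into two sharp results. Theorem 1 gives the exact exponent of the best spectral gap for every arrangement of the means. Theorem 2 gives, up to constants, the cost of the Fisher and acceptance constraints when at least three modes are far apart and the thresholds are not exponentially small. Both impossibility bounds hold for every kernel in the class, so no change of training objective or convergence proof avoids them. Both are matched by explicit samplers whose proposals are piecewise constant in the current state.

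## 2 BACKGROUND

We write $p$ for the target on $\mathbb R^d$ and for its density. The standard normal distribution function is $\Phi$.

### 2.1 Involutive Kernels and Their Spectral Gap

Let $f$ be a measurable involution of $\mathbb R^d\times\mathbb R^k$, for any $k$, and let $T_x(v)$ be the first component of $f(x,v)$. From $x$, the chain draws $v\sim p_v$ and moves to $T_x(v)$ with probability $\alpha(x,v)$. Otherwise it stays at $x$. We allow any $\alpha$ for which the measure $\alpha(x,v)p(x)p_v(v)\,dx\,dv$ is invariant under $f$. This includes the Metropolis–Hastings and Barker tests.

Let $P$ be the resulting kernel and $Q(x,\cdot)$ the law of $T_x(v)$, with density $q(\cdot|x)$ when one exists. Let $A(x,\cdot)\le Q(x,\cdot)$ be the accepted part of the proposal. The *flow* $\nu(dx,dy)=p(dx)A(x,dy)$ is symmetric, and both its marginals are at most $p$. The spectral gap is

$$\operatorname{gap}(P)=\inf_\phi\frac{\mathcal E(\phi)}{\operatorname{Var}_p\phi}\in[0,2],\qquad \mathcal E(\phi)=\frac12\int(\phi(x)-\phi(y))^2\,d\nu. \tag{1}$$

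Uniform ergodicity at geometric rate $\rho$ implies $\operatorname{gap}(P)\ge1-\rho$ (Roberts & Rosenthal, 1997).

If every $T_x$ is a diffeomorphism of $\mathbb R^d$, then $f(x,v)=(y,T_y^{-1}(x))$ with $y=T_x(v)$ is an involution. Under the Metropolis–Hastings test its flow has density

$$\min\{p(x)q(y|x),\ p(y)q(x|y)\}. \tag{2}$$

### 2.2 Constrained Neural Proposals

We call $\sup_x\operatorname{Lip}(T_x)$ the *gain* of the sampler. The gain restricts neither the jump distance nor the dependence on $x$. CI-MCMC uses

$$T_x(v)=g^{-1}\big(h_s(x)\odot v+h_t(x)\big),\qquad \log h_s(x)\in[-S,S]^d. \tag{3}$$

Its gain is at most $e^S\operatorname{Lip}(g^{-1})$, whatever the shift network $h_t$.

Write $\mathrm F(q\|p)=\mathbb E_q\|\nabla\log(q/p)\|^2$ for the Fisher divergence. Anonymous (2026, Theorem 1) assumes at every state a Fisher divergence at most $\epsilon$, a mean acceptance probability at least $\delta$, and a Kullback–Leibler divergence at most $\kappa$ from a reference distribution to the proposal. The conclusion is uniform ergodicity at rate

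$$\rho=2(1-\delta)+\sqrt{2\kappa}+\tau+\sqrt{\epsilon/m}+2\eta, \tag{4}$$

provided $\rho<1$. Here $m$ bounds the curvature of $-\log p$ from below on convex cells around the modes, $\eta$ is the mass outside the cells, and $\tau$ is the error of the reference.

## 3 THE BEST RATE AT A GIVEN GAIN

We first optimize over all kernels (Section 3.1) and then add the constraints (Section 3.2). We use the following assumptions.

- **B1 (Sampler)** The noise is $v\sim\mathcal N(0,I_k)$ and the gain is at most $L$.
- **B2 (Target)** $p=\sum_{i=1}^Mw_ip_i$ with $p_i=\mathcal N(\mu_i,I_d)$, distinct means, and $w:=\min_iw_i>0$.
- **B3 (Constraints)** For every $x$, $\mathbb E_v\alpha(x,v)\ge\delta$. If $\epsilon<\infty$, then for every $x$ the density $q(\cdot|x)$ is positive and $C^1$, and $\mathrm F(q(\cdot|x)\|p)\le\epsilon$.

CI-MCMC does not prescribe the noise distribution, and B1 makes the usual choice. The choice matters, since a sampler that also draws a discrete component label can sample B2 exactly. B3 is the Fisher and acceptance part of the hypothesis behind (4).

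### 3.1 An involution removes exactly one barrier

List the edge lengths of a Euclidean minimum spanning tree of the means in decreasing order, with multiplicity. Let $D$ be the second entry, and set $D=0$ if $M=2$.

**Theorem 1.** *Let B2 hold with $M\ge2$, and let $L\ge1$. There is $c>0$, depending only on $M$ and $w$, such that*

$$\frac{c}{(L+D)^{2M}}\exp\Big(-\frac{D^2}{8(L+1)^2}\Big)\ \le\ \sup_P\operatorname{gap}(P)\ \le\ \frac{7M}{w}\exp\Big(-\frac{D^2}{8(L+1)^2}\Big). \tag{5}$$

*The supremum is over all involutive kernels satisfying B1.*

The proof is in Appendix B. Neither the dimension nor the longest edge appears in (5). For two modes, gain one gives a gap bounded below independently of their distance. For three modes at mutual distance $\Delta$, the best gap at any fixed gain $L\ge1$ is $\exp(-(1+o(1))\Delta^2/(8(L+1)^2))$. Halving $\alpha$ makes the spectrum non-negative, so (5) also holds for the absolute spectral gap.

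### 3.2 The price of the constraints

Let $L^\star(\gamma,\delta,\epsilon)$ be the infimum of all $L$ for which some kernel satisfies B1, B3 and $\operatorname{gap}(P)\ge\gamma$. We allow $\delta\in[0,1)$ and $\epsilon\in(0,\infty]$.

**Theorem 2.** *Let B2 hold with $M\ge3$ and $\mu_i=\Delta a_i$. There are positive constants $c_0,c,C,\Delta_0$, depending only on the weights and the pairwise distances of the $a_i$, with the following property. If*

$$\Delta\ge\Delta_0,\qquad e^{-c_0\Delta^2}\le\gamma\le\tfrac18,\qquad \beta:=\min\{1-\delta,\ \epsilon/\Delta^2\}\ge e^{-c_0\Delta^2},$$

*then*

$$c\Lambda\le L^\star(\gamma,\delta,\epsilon)\le C\Lambda,\qquad \Lambda:=\frac{\Delta\sqrt{\log(1/\gamma)}}{\log(1+\beta/\gamma)}. \tag{6}$$

*The upper bound is achieved by a kernel that is uniformly ergodic at rate $1-\gamma$ and satisfies $\mathrm{KL}(p\|q(\cdot|x))\le\log(1/\gamma)$ for every $x$.*

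The proof is in Appendix C. Within this parameter range, (6) has three consequences.

**Cost of a constant gap.** For fixed $\gamma$,

$$L^\star\asymp\frac{\Delta}{1-\delta}+\frac{\Delta^3}{\epsilon}.$$

**Tighter constraints limit the speed.** Since $\log(1+u)\le u$, a gap $\gamma$ at gain $L$ requires $\gamma\sqrt{\log(1/\gamma)}\le CL\beta/\Delta$. At fixed gain, this ceiling falls as $\epsilon$ decreases or $\delta$ increases, while the rate (4) improves. The two statements are compatible because the hypotheses of (4) become infeasible.

**The guarantee needs more gain than fast mixing does.** For these targets $-\nabla^2\log p\preceq I$, so $m\le1$, and $\rho<1$ forces $\epsilon<1$. For fixed $\rho<1$, every Gaussian-noise kernel certified by (4) therefore has gain $\Omega(\Delta^3)$. Without constraints, gain $O(\Delta)$ already gives uniform ergodicity at rate $7/8$. The lower bound does not use the coverage constraint, so a better reference distribution cannot close this difference.

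## 4 SAMPLERS THAT ATTAIN THE BOUNDS

Both samplers have the flow (2). After a rigid motion the means lie in $\mathbb R^n\times\{0\}$ with $1\le n\le M-1$. In the other $d-n$ coordinates we propose fresh standard Gaussians. These have gain one and cancel from all density ratios, so we describe the samplers on $\mathbb R^n$. Let $\iota(x)$ be the index of a nearest mean and $\operatorname{dist}(x)$ the distance to it.

**The tree sampler (Theorem 1).** Delete a longest edge of the spanning tree. This splits the means into two *sides*, each spanned by edges of length at most $D$. Put $r=D/(2(L+1))$. We create small cells $E$, each with a location $z_E$ and an aim $t_E$. In the table, $i$ is any mean, $j$ is any mean on the other side, and $\{j,k\}$ is any tree edge on that side.

| Cell | Location $z_E$ | Aim $t_E$ |
|---|---|---|
| hub $(i,j)$ | $\mu_i$ | $\mu_j$ |
| pivot $(i,\{j,k\})$ | $\mu_i$ | $(\mu_j+\mu_k)/2$ |
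| landing $(i,j,k)$ | $\mu_j+\frac{\mu_k-\mu_j}{2(L+1)}$ | $\mu_i$ |

There are $N\le4M^2$ cells. Tile $\mathbb R^n$ by cubes of side $1/(N\sqrt n(1+r))$. Every ball of radius $1/(1+r)$ contains $N$ of these cubes. We can thus take the cells to be distinct cubes, each contained in the ball of that radius about its location.

From $x\in E$, propose $\mathcal N(t_E,L^2I)$. For each $i$, fix a mean $j(i)$ on the other side. From a point $x$ in no cell, propose $\mathcal N(\mu_{j(\iota(x))},L^2I)$. This sampler has the form (3), with $g$ a rigid motion, $h_s$ constant and $h_t$ piecewise constant.

**The bridge sampler (Theorem 2).** Rotate so that the first coordinates $a_{i,1}$ are distinct, and write $y=(y_1,y')$. If $n=1$, omit $y'$. Let $4s_0$ be the smallest difference between the $a_{i,1}$, and let $R\ge1$ bound the diameter of $\{a_i\}$. Fix a smooth bounded curve $\chi:\mathbb R\to\mathbb R^{n-1}$ with bounded derivative that equals $a_i'$ on $[a_{i,1}-s_0,a_{i,1}+s_0]$.

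For a small constant $c_1\le1/4$ and a large constant $W\ge1$, set

$$b=c_1\beta,\qquad \ell=\max\Big\{1,\frac{\log(b/\gamma)}{6R^2}\Big\},\qquad \xi=(1-b)\mathcal N(0,1)+b\,\mathcal N(0,W^2).$$

Let $u_i$ be the density of $\mu_{i,1}+\Delta Z$, where $Z$ has density $U(z)\propto e^{-\ell z^2}/\cosh(\ell z)$. Let $\bar p_i$ and $\bar p$ be the first marginals of $p_i$ and $p$. From $x$, propose from $q_{\iota(x)}$, where

$$q_i(y)=\bar q_i(y_1)\ \xi^{\otimes(n-1)}\big(y'-\Delta\chi(y_1/\Delta)\big),\qquad \bar q_i=(1-2\gamma-b)\bar p_i+2\gamma\bar p+bu_i. \tag{7}$$

The three terms of $\bar q_i$ refresh the current mode, resample the mode, and spread mass $b$ along a curve through all the modes. The last term keeps the gain small, and $b$ is as large as the constraints permit, up to a constant.

## 5 RELATED WORK

**Classical samplers.** Mangoubi et al. (2018) show that suitably tuned Hamiltonian and random walk chains have the same gap exponent on a symmetric mixture of two Gaussians. Brown & Jones (2022) derive lower bounds on convergence from rejection probabilities. Theorem 1 instead optimizes over all state-dependent proposals of a given gain, and its obstruction persists when almost every move is accepted. The mode-jumping method of Pompe et al. (2020) draws a discrete label and lies outside B1.

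**Learned samplers.** Salmona et al. (2022) is the closest earlier work on Lipschitz limitations. They use Gaussian isoperimetry to bound the mass that a Lipschitz generator must place between modes, and Lemma 3 below is their argument. Cornish et al. (2020) give related obstructions for normalizing flows, and Tam et al. (2026) replace the global Lipschitz bound by Jacobian moments. These results concern the fit of a single distribution and already apply to two modes. They do not bound the gap of a state-dependent kernel, for which two modes cause no difficulty. Anonymous (2026) and Hu (2026) certify convergence of a trained kernel, the latter for independent flow proposals. We bound what any kernel satisfying B1 can achieve.

**Borrowed tools.** The analysis of the tree sampler is a path argument in the style of Diaconis & Stroock (1991). The proposal (7) is a defensive mixture (Hesterberg, 1995). Applying a functional inequality to each component of a mixture is also standard; see, for example, Koehler et al. (2024).

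## 6 CONCLUSION

On mixtures of unit-covariance Gaussians, an involutive sampler with Gaussian noise and bounded gain is limited by the second-longest edge of the minimum spanning tree of the means. With three or more distant modes, Fisher and acceptance constraints raise the required gain as stated in (6). The impossibility bounds cover smooth networks. The matching samplers use the known means and are discontinuous in the current state, and we do not claim that training finds them or that the bridge sampler has the form (3). For design, the results favor supplying a discrete auxiliary variable when the target has more than two distant modes.

## A THREE SEPARATED SETS OBSTRUCT MIXING

Lemmas 1–3 hold for every target.

**Lemma 1 (Pairing).** *For bounded measurable functions $\phi$ and $\tilde\phi$,*

$$\operatorname{gap}(P)\cdot\inf_{s,t\in\mathbb R}\mathbb E_p\min\{(\phi-s)^2,(\phi-t)^2\}\ \le\ \int\big(\phi(y)-\tilde\phi(x)\big)^2\,d\nu. \tag{8}$$

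*Proof. Step 1: sort the pair.* Put $\phi^+=\max\{\phi,\tilde\phi\}$ and $\phi^-=\min\{\phi,\tilde\phi\}$. Matching two pairs of real numbers in sorted order minimizes the sum of squared differences. Hence

$$\sum_\pm\big(\phi^\pm(x)-\phi^\pm(y)\big)^2\le\big(\phi(x)-\tilde\phi(y)\big)^2+\big(\tilde\phi(x)-\phi(y)\big)^2.$$

Integrate against $\nu/2$. By symmetry of $\nu$, the sum $\mathcal E(\phi^+)+\mathcal E(\phi^-)$ is at most the right side of (8).

*Step 2: compare variances.* At each point, $\phi$ equals $\phi^+$ or $\phi^-$. Taking $s=\mathbb E_p\phi^+$ and $t=\mathbb E_p\phi^-$ shows that the infimum in (8) is at most $\operatorname{Var}_p\phi^++\operatorname{Var}_p\phi^-$. Now apply (1) to both functions. □

Let $K_1,K_2,K_3$ be disjoint Borel sets and $G$ the complement of their union. Let $\sigma(x)$ be the second largest of the three numbers $Q(x,K_j)$.

**Lemma 2 (Three sets).** $\operatorname{gap}(P)\cdot\min_jp(K_j)\le16\,\mathbb E_p\sigma+2p(G)$.

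*Proof.* Let $\phi=j$ on $K_j$ and $\phi=2$ on $G$. Let $\tilde\phi(x)$ be the first index that maximizes $Q(x,K_j)$.

For any $s,t$, two of the values $1,2,3$ share a nearest point of $\{s,t\}$. Their squared distances to that point sum to at least $1/2$. The infimum in (8) is thus at least $\frac12\min_jp(K_j)$.

The integrand in (8) vanishes for $y\in K_{\tilde\phi(x)}$. It is at most $4$ on the other two sets and at most $1$ on $G$. Since $A\le Q$ and the second marginal of $\nu$ is at most $p$, the integral is at most $8\,\mathbb E_p\sigma+p(G)$. □

**Lemma 3 (Isoperimetry).** *Let B1 hold, and let the $K_j$ be at mutual distance at least $s>0$. Then for every $x$,*

$$\Phi\Big(\Phi^{-1}(\sigma(x))+\frac{s}{2L}\Big)\le\min\Big\{\frac12,\ \sigma(x)+Q(x,G)\Big\}. \tag{9}$$

*Proof.* The Gaussian isoperimetric inequality (Borell, 1975; Sudakov & Tsirelson, 1978) states that the open $t$-neighborhood of a set of standard Gaussian measure $u$ has measure at least $\Phi(\Phi^{-1}(u)+t)$.

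The sets $T_x^{-1}(K_j)$ are at mutual distance at least $s/L$, so their open $s/(2L)$-neighborhoods are disjoint. The neighborhoods of the two heaviest sets each have measure at least the left side of (9), which is therefore at most $1/2$. If $K_j$ is the second heaviest set, the corresponding neighborhood lies in $T_x^{-1}(K_j\cup G)$. This gives the other bound. □

**Lemma 4 (Clusters).** *Let B2 hold with $M\ge3$, and let $0<r<D/2$. There are sets $K_1,K_2,K_3$ at mutual distance at least $D-2r$ such that, for all $i$ and $j$,*

$$p_i(G)\le(M-1)\Phi(-r),\qquad p(K_j)\ge w\big(1-M\Phi(-r)\big).$$

*Proof.* Delete the two longest tree edges to obtain three clusters. The tree path between means in different clusters contains a deleted edge. By minimality of the tree, such means are at distance at least $D$. Put

$$H_i=\{y:\langle y-\mu_i,\mu_k-\mu_i\rangle\le r\|\mu_k-\mu_i\|\ \text{ for all }k\ne i\}.$$

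A union bound gives $p_i(H_i^c)\le(M-1)\Phi(-r)$. Projecting onto $\mu_k-\mu_i$ shows that $H_i$ and $H_k$ are at distance at least $\|\mu_k-\mu_i\|-2r$. Let $K_j$ be the union of the $H_i$ over cluster $j$. □

## B THE EXACT EXPONENT

*Proof of Theorem 1.* Recall that $r=D/(2(L+1))$. Constants $c>0$ depend only on $M$ and $w$.

*Step 1: the upper bound.* If $M=2$ or $M\Phi(-r)>1/2$, the right side of (5) exceeds $2$, because $\Phi(-r)\le e^{-r^2/2}/2$. Otherwise use the sets of Lemma 4. They have mass at least $w/2$ and mutual distance at least $D-2r=2Lr$. Lemma 3 gives $\sigma\le\Phi(-r)$, and Lemma 2 gives

$$\operatorname{gap}(P)\le\frac2w(2M+14)\Phi(-r)\le\frac{7M}{w}e^{-r^2/2}.$$

*Step 2: the cells of the tree sampler are connected.* Call two cells $E,E'$ *linked* if

$$\operatorname{dist}(z_E)+\|z_{E'}-t_E\|/L\le r,$$

and the same holds with $E$ and $E'$ exchanged. Hub $(i,j)$ is linked to hub $(j,i)$, since both sums vanish.

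The location of landing $(i,j,k)$ is within $r$ of $\mu_j$ and within $Lr$ of $(\mu_j+\mu_k)/2$. As $L\ge1$, this landing is linked to hub $(i,j)$ and to pivot $(i,\{j,k\})$. Thus hubs $(i,j)$ and $(i,k)$ are joined through two landings and a pivot. Each side is spanned by tree edges, so the graph of links is connected.

*Step 3: flows.* Let $u_E$ be the uniform distribution on $E$. Suppose that $x\in E$ and $y\in E'$ lie in linked cells. Then

$$\operatorname{dist}(x)^2+\|y-t_E\|^2/L^2\le\Big(r+\frac2{1+r}\Big)^2\le r^2+8.$$

Hence $p(x)q(y|x)\ge cL^{-n}e^{-r^2/2}$, and the same holds with $x$ and $y$ exchanged. Each cell has volume at least $c(1+r)^{-n}$. By (2),

$$\nu\ge\vartheta\,u_E\otimes u_{E'},\qquad\vartheta=cL^{-n}(1+r)^{-2n}e^{-r^2/2}. \tag{10}$$

Let $V_i$ be the set of points $x$ in no cell with $\iota(x)=i$, and let $E_i$ be hub $(j(i),i)$. For $x\in V_i$ and $y\in E_i$,

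$$q(y|x)\ge cL^{-n},\qquad p(y)\ge c,\qquad q(x|y)\ge L^{-n}p_i(x)\ge L^{-n}p(x).$$

After decreasing the constant in $\vartheta$, we obtain

$$\nu\ge\vartheta\,p|_{V_i}\otimes u_{E_i}. \tag{11}$$

Also $p|_E\le u_E$, since the density $p$ and the volume of $E$ are at most one. These three inequalities of measures remain valid on $\mathbb R^d$ when each $u_E$ is multiplied by the Gaussian in the other $d-n$ coordinates.

*Step 4: the variance bound.* Fix $\phi\in L^2(p)$ on $\mathbb R^d$. Put $e_\phi^2=2\mathcal E(\phi)/\vartheta$ and $\phi_E=\int\phi\,du_E$. For linked cells, (10) gives

$$\operatorname{Var}_{u_E}\phi+(\phi_E-\phi_{E'})^2\le e_\phi^2.$$

By Step 2, every $\phi_E$ is within $Ne_\phi$ of a single number $\phi_0$. By (11) and Jensen's inequality, $\int_{V_i}(\phi-\phi_{E_i})^2dp\le e_\phi^2$. Each cell and each $V_i$ therefore contributes at most $(N+1)^2e_\phi^2$ to $\int(\phi-\phi_0)^2dp$. Thus

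$$\operatorname{Var}_p\phi\le(N+M)(N+1)^2\cdot2\mathcal E(\phi)/\vartheta,$$

and $\operatorname{gap}(P)\ge c\vartheta$. Finally, $L^n(1+r)^{2n}\le(L+Lr)^{2n}\le(L+D)^{2M}$. □

## C THE PRICE OF THE CONSTRAINTS

Constants now depend only on the weights and on the arrangement $\{a_i\}$. Define

$$I(u)=\Phi'(\Phi^{-1}(u)),\qquad J(u)=u\sqrt{1+\log_+(1/u)}.$$

The standard Gaussian tail estimates give $I\asymp J$ on $(0,1/2]$. Consequently $I(u)=I(1-u)\le CJ(u)$ on $(0,1)$, and $J(\Phi(-t))\le C\Phi'(t)$ for $t\ge0$. The function $J$ is increasing on $(0,\infty)$, and $J(u)/u$ is non-increasing. Hence $J$ is subadditive, and $J(Cu)\le CJ(u)$ for $C\ge1$.

### C.1 The lower bound in Theorem 2

*Proof.* Let $P$ satisfy B1, B3 and $\operatorname{gap}(P)\ge\gamma$. Note that $D\asymp\Delta$. Apply Lemma 4 with $r=D/4$, and put $\lambda=D^2/100$. For large $\Delta$ we have $\lambda\ge1$, $p_i(G)\le e^{-2\lambda}$ and $p(K_j)\ge w/2$. Take $c_0$ small enough that $\beta,\gamma\ge e^{-\lambda/2}$.

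*Step 1: the Fisher constraint limits proposals into $G$.* Suppose $\epsilon<\infty$, and fix $x$. Put

$$h=q(\cdot|x)/p,\qquad Z_i=\int hp_i,\qquad \tilde p_i=hp_i/Z_i.$$

Then $q(\cdot|x)=\sum_iw_iZ_i\tilde p_i$ with $\sum_iw_iZ_i=1$, and

$$\mathrm F(q(\cdot|x)\|p)=\sum_iw_iZ_i\,\mathrm F(\tilde p_i\|p_i).$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\tilde p_i\|p_i)\le\frac12\mathrm F(\tilde p_i\|p_i)$. The variational formula for relative entropy now gives

$$\lambda\tilde p_i(G)\le\mathrm{KL}(\tilde p_i\|p_i)+\log\mathbb E_{p_i}e^{\lambda\mathbb 1_G}\le\tfrac12\mathrm F(\tilde p_i\|p_i)+e^{-\lambda}.$$

Averaging over $i$ yields $Q(x,G)\le\epsilon/(2\lambda)+e^{-\lambda}$.

*Step 2: so does the acceptance constraint.* We have $Q(x,G)\le1-\delta+A(x,G)$ and $\mathbb E_pA(\cdot,G)\le p(G)\le e^{-2\lambda}$. By Markov's inequality, $A(x,G)\le e^{-\lambda}$ outside an exceptional set of mass at most $e^{-\lambda}$. Together with Step 1, this gives $Q(x,G)\le C\beta$ outside that set.

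*Step 3: some state proposes two clusters.* Put $\sigma_0=\gamma w/64$. If $\sigma<\sigma_0$ outside the exceptional set, Lemma 2 would give

$$\gamma w/2\le\gamma w/4+18e^{-\lambda}.$$

This is false for large $\Delta$. Hence some $x$ has both $\sigma(x)\ge\sigma_0$ and $Q(x,G)\le C\beta$.

*Step 4: conclude.* Apply (9) at this state with $s=D/2$. Since $(\Phi^{-1})'=1/I$ and $1/J$ is decreasing,

$$\frac D{4L}\le\int_{\sigma(x)}^{\min\{1/2,\,\sigma(x)+C\beta\}}\frac{du}{I(u)}\le C\int_{\sigma_0}^{\sigma_1}\frac{du}{J(u)},\qquad\sigma_1=\min\{\tfrac12,\sigma_0+C\beta\}.$$

The last integral equals

$$2\sqrt{\log(e/\sigma_0)}-2\sqrt{\log(e/\sigma_1)}\ \le\ \frac{2\log(\sigma_1/\sigma_0)}{\sqrt{\log(e/\sigma_0)}}\ \le\ \frac{C\log(1+\beta/\gamma)}{\sqrt{\log(1/\gamma)}}.$$

Therefore $L\ge c\Lambda$. □

### C.2 The upper bound in Theorem 2

*Proof.* We analyze the bridge sampler (7). The constants are chosen in the order $W,c_1,c_0,\Delta_0$, with $c_0\le1/16$. In Steps 3–5, the constants $c,C$ do not depend on $c_1$ or $c_0$. Since $b\ge c_1e^{-c_0\Delta^2}$, each error of the form $C\Delta^2e^{-c\Delta^2}$ in those steps can be assumed to be at most $b$.

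Put $\psi(z)=\ell(|z|+z^2)$. Directly from the definitions,

$$1\le\ell\le\log(1/\gamma)\le c_0\Delta^2,\qquad U(z)\asymp\ell e^{-\psi(z)}. \tag{12}$$

For a positive continuous density on $\mathbb R$ with distribution function $H$, the increasing transport $H^{-1}\circ\Phi$ has derivative $I(H(t))/H'(t)$ at the point sent to $t$. To bound this derivative, it suffices to bound $J$ of either tail at $t$, divided by the density. We treat points to the right of the center. The left side is identical.

*Step 1: $\xi$ has bounded gain.* For $t\ge0$, its right tail is at most $\Phi(-t)+b\Phi(-t/W)$. The first term satisfies $J(\Phi(-t))\le C\xi(t)$. If $t^2\le\log(1/b)$, the second term contributes at most $J(b)\le C\sqrt b\le C\xi(t)$. Otherwise,

$$J\big(b\Phi(-t/W)\big)\le bJ\big(\Phi(-t/W)\big)+bt\,\Phi(-t/W)\le(C+W)\,b\,\Phi'(t/W)\le CW^2\xi(t).$$

*Step 2: $q_i$ has gain at most $C\Lambda$.* Write $y_1=\mu_{i,1}+\Delta z$ with $z\ge0$. By convexity of $\psi$, the right tail of $u_i$ is at most $Ce^{-\psi(z)}/(1+z)$. The right tail of $\bar p$ is at most

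$$\Phi(-\Delta(z-R))\le Ce^{6R^2\ell}\,\frac{e^{-\psi(z)}}{1+z}.$$

For $z\le2R$, this holds because $\psi(z)\le6R^2\ell$. For $z>2R$, it follows from $\Phi(-\Delta z/2)\le2e^{-\Delta^2z^2/8}/(\Delta z)$ and $\psi(z)\le2\ell z^2\le\Delta^2z^2/8$.

The choice of $\ell$ gives $\gamma e^{6R^2\ell}\le C(b+\gamma)$. Hence the right tail of $\bar q_i$ is at most

$$\Phi(-\Delta z)+C(b+\gamma)\frac{e^{-\psi(z)}}{1+z}.$$

By (12), $\psi(z)\le(1+z)^2\log(1/\gamma)$. Applying $J$ to the tail therefore gives at most

$$C\Phi'(\Delta z)+C(b+\gamma)e^{-\psi(z)}\sqrt{\log(1/\gamma)}.$$

The density satisfies $\bar q_i(y_1)\ge\frac12\Phi'(\Delta z)+cb\ell e^{-\psi(z)}/\Delta$. So the increasing transport onto $\bar q_i$ has Lipschitz constant at most

$$C+C\Delta\sqrt{\log(1/\gamma)}\ \frac{b+\gamma}{b\ell}\le C\Lambda.$$

The last inequality uses two facts. First, $b\ell/(b+\gamma)\ge c\log(1+\beta/\gamma)$, as one checks separately for $b\le\gamma$ and $b>\gamma$. Second, $\Lambda\ge\Delta/(2\sqrt{\log(1/\gamma)})\ge1$.

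Transport each remaining noise coordinate onto $\xi$, and add $\Delta\chi(y_1/\Delta)$. Since $\chi'$ is bounded, the result is a $C\Lambda$-Lipschitz diffeomorphism that sends the standard Gaussian to $q_i$.

*Step 3: a pointwise lower bound.* Define the symmetric matrix

$$\Theta_{ij}=2\gamma+(1-2\gamma)\mathbb 1\{i=j\}/w_i\le1/w.$$

We claim that for all $i$ and $y$,

$$q_i(y)\ge(1-Cb)\,\Theta_{i,\iota(y)}\,p(y). \tag{13}$$

Let $B_j$ be the open ball of radius $s_0\Delta$ about $\mu_j$. On $B_j$ we have $\iota(y)=j$, $\Delta\chi(y_1/\Delta)=\mu_j'$, and $p_k/p_j\le e^{-4s_0^2\Delta^2}$ for $k\ne j$. Moreover, $\bar q_i\ge(1-2b)\Theta_{ij}w_j\bar p_j$ and $\xi\ge(1-b)\Phi'$. These facts give (13) on $B_j$.

Outside the balls, put $t=\operatorname{dist}(y)\ge s_0\Delta$. There is $C_0\ge1$, depending only on the arrangement, such that

$$|y_1-\mu_{i,1}|+\|y'-\Delta\chi(y_1/\Delta)\|\le C_0t.$$

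Set $W=2C_0$. In (7), keep only the term $bu_i$ and the wide component of each $\xi$. Using (12),

$$q_i(y)\ge cb^n\Delta^{-1}\exp(-Cc_0t^2-t^2/8)\ge e^{-t^2/4}$$

for small $c_0$ and large $\Delta$. Since $p(y)\le e^{-t^2/2}$, we get $q_i(y)/p(y)\ge1/w$. This proves (13).

*Step 4: convergence, coverage and acceptance.* By (2), (13) and the symmetry of $\Theta$,

$$A(x,dy)\ge(1-Cb)\,\Theta_{\iota(x),\iota(y)}\,p(dy).$$

For small $c_1$, the right side is at least $\gamma p(dy)$. This gives $\operatorname{gap}(P)\ge\gamma$ and, by Doeblin's condition, uniform ergodicity at rate $1-\gamma$. It also gives $q(\cdot|x)\ge\gamma p$, which proves the Kullback–Leibler bound.

With $i=\iota(x)$, integrating over $y$ gives

$$A(x,\mathbb R^n)\ge(1-Cb)\big(2\gamma+(1-2\gamma)p_i(B_i)\big)\ge1-Cb.$$

Since $b\le c_1(1-\delta)$, this is at least $\delta$ for small $c_1$.

*Step 5: the Fisher divergence.* Let $\pi_j$ be the density (7) with $\bar q_i$ replaced by $\bar p_j$. Let $\pi_0$ be the density with $\bar q_i$ replaced by $u_i$. Then $q_i$ is a mixture of $\pi_0,\dots,\pi_M$ in which $\pi_0$ has weight $b$. We have the score bounds

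$$\|\nabla\log p(y)\|\le\max_k\|y-\mu_k\|,\qquad|(\log\xi)'(t)|\le|t|,\qquad|(\log u_i)'(y_1)|\le\Delta(1+2|z|).$$

The curve $\chi$ and its derivative are bounded, and $U$ and $\xi$ have bounded fourth moments. Hence

$$\mathbb E_{\pi_j}\|\nabla\log(\pi_j/p)\|^4\le C\Delta^4\qquad(0\le j\le M). \tag{14}$$

In particular, $\mathrm F(\pi_0\|p)\le C\Delta^2$.

Now let $j\ge1$. Under $\pi_j$, the vector $(y_1-\mu_{j,1},\,y'-\Delta\chi(y_1/\Delta))$ has law $\mathcal N(0,1)\otimes\xi^{\otimes(n-1)}$. If its norm is less than $s_0\Delta$, then $y\in B_j$. Thus $\pi_j(B_j^c)\le Ce^{-c\Delta^2}$. By (14) and the Cauchy–Schwarz inequality, $B_j^c$ contributes at most $b$ to $\mathrm F(\pi_j\|p)$.

On $B_j$, the density $\pi_j$ equals $\bar p_j(y_1)\,\xi^{\otimes(n-1)}(y'-\mu_j')$, and $\|\nabla\log(p/p_j)\|^2\le C\Delta^2e^{-c\Delta^2}\le b$. The contribution of $B_j$ is therefore at most

$$2(n-1)\,\mathrm F(\xi\|\mathcal N(0,1))+2b.$$

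The Fisher divergence is convex in its first argument, so $\mathrm F(\xi\|\mathcal N(0,1))\le bW^2$. Hence $\mathrm F(\pi_j\|p)\le Cb$. Using convexity once more,

$$\mathrm F(q_i\|p)\le Cb\Delta^2\le Cc_1\epsilon\le\epsilon$$

for small $c_1$. The densities $q_i$ are smooth and positive, so B3 holds and $L^\star\le C\Lambda$. □
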